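# Sharp Thresholds in the Functional CLT for RKHS-Based Regressions on Interpolated Curves

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huang, Mo, Li and Fang estimate a varying coefficient model by interpolating each observed curve in a second-order Sobolev reproducing kernel Hilbert space (RKHS), and they state a root-$n$ functional central limit theorem (CLT). We determine how far such a theorem extends to rough curves. Let each of $n$ subjects be observed at $m$ independent times with a density bounded above and below, where $m\ge(\log n)^6$ and $\log m=o(\sqrt n)$. Suppose that the response and the roughest covariate have increments of exact order $|t-s|^\gamma$, $0<\gamma<1$. Under moment and nondegeneracy conditions, we prove that a CLT in the supremum norm requires $\sqrt n\,(nm^2)^{1-2\gamma}\to0$. This holds for every interpolation rule, linear or not, that is uniformly bounded in the RKHS norm, and for every choice of coefficients in the representation of Huang et al. Under their identification conditions, the requirement is also sufficient for natural cubic splines, with a negligible penalty and a deterministic centering. For Brownian-type curves, the CLT therefore fails throughout this range of $m$. For natural cubic splines and fixed $m$, we characterize the CLT for the first two empirical moments by fractional Sobolev norms, and we obtain a stable limit when $\gamma<3/4$ and the rescaled increments converge.

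**Keywords:** functional data; functional central limit theorem; lower bound; reproducing kernel Hilbert space; spline interpolation

**MSC:** 62G05; 62R10; 60F17

## 1. Introduction

In clinical follow-up studies, patients are seldom measured on a common schedule. A convenient remedy is to turn the measurements of each patient into curves and then to apply methods designed for complete curves [1]. Huang et al. [2] followed this route for the model

$$y_i(t)=\beta(t)^\top x_i(t)+\epsilon_i(t),\qquad t\in[0,1],\quad i=1,\dots,n,\tag{1}$$

with $d$ covariates observed at random times. They interpolate the data by curves $(\hat x_i,\hat y_i)$ in the RKHS $\mathbb H$ with norm

$$\|u\|_{\mathbb H}^2=u(0)^2+u'(0)^2+\int_0^1u''(t)^2dt.$$

Their estimator has the representation

$$\hat\beta(t)=\hat a_0+\hat a_1t+\hat B\hat z(t),\qquad \hat z=\frac1n\sum_{i=1}^n\hat x_i\hat y_i,\tag{2}$$

with $\hat a_0,\hat a_1\in\mathbb R^d$ and a $d\times d$ matrix $\hat B$. Their Theorem 4 states a root-$n$ CLT for $\hat\beta$ in the supremum norm. Its only condition on the accuracy of interpolation is that the largest $L^2$ error over the subjects tends to zero.

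The effect of reconstructing curves has been studied in several settings. Hall et al. [3] justified presmoothing for twice differentiable curves with at least $n^{1/4+\delta}$ points each. Cai and Yuan [4] showed that spline interpolation is rate optimal for the mean of Sobolev curves under a common design. Berger et al. [5] obtained optimal supremum norm rates and a CLT for the mean on deterministic designs.

For a single function, it has been known since Nord [6] that cubic spline interpolation can diverge on irregular meshes. Tuo and Wang [7] and Wynne et al. [8] gave upper bounds, involving the mesh ratio, for targets rougher than the kernel. Ehring et al. [9] proved uniform convergence on quasi-uniform nodes. Closest to our mechanism, Joshi et al. [10] showed that nearly coincident random inputs give heavy-tailed errors to minimum-norm ReLU interpolants of noisy data.

However, these results do not say whether the overshoots survive averaging over subjects, or whether a better interpolation rule can remove them. We answer both questions. Under the conditions of Section 2, the deciding quantity is

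$$\rho_n=(nm^2)^{1-2\gamma},$$

where $\gamma$ is the roughness index of the curves. To see its origin, note that the closest two visits of any one subject are about $1/(nm^2)$ apart. The chord between them has slope about $(nm^2)^{1-\gamma}$. An interpolant with nearly minimal RKHS norm must keep this slope over a distance of order $1/m$, which creates a spike of height $(n\rho_n)^{1/2}$. The covariate and the response spike at the same place, so $\hat z$ has a spike of height $\rho_n$. We prove that neither the other subjects nor the coefficients in (2) can cancel it, and we give a matching upper bound. To our knowledge, this is the first necessary and sufficient sampling condition for a CLT of this kind.

Section 2 states the results, Section 3 gives examples, and Section 4 discusses their scope. The proofs are collected in Appendix A.

## 2. The Main Results

Let $v_i=(x_i^\top,y_i)^\top$ be iid copies of $v=(x^\top,y)^\top$, following (1) with $E[x(t)\epsilon(t)]=0$. Each subject is observed at $m\ge2$ times. All times are iid and independent of the curves, with a density $g$ satisfying $0<g_-\le g\le g_+<\infty$. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the $L^2$, $L^1$ and supremum norms, and $f[s,t]=(f(t)-f(s))/(t-s)$.

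For a sampled curve $f$, let $N(f)$ be the least $\mathbb H$-norm of a function passing through its observations. We call a measurable interpolation rule **$\mathbb H$-bounded** if its output $\hat f$ passes through the observations and

$$\|\hat f\|_{\mathbb H}\le\kappa N(f)$$

for a fixed constant $\kappa$. The same rule is used for all subjects. It may be nonlinear, and it may depend on $n$ and on the other observations of the same subject.

Kernel interpolation is $\mathbb H$-bounded for every fixed kernel whose norm is equivalent to that of $\mathbb H$. This includes the kernel of [2] and the Matérn-$3/2$ kernel. The natural cubic spline $Sf$ is also $\mathbb H$-bounded: for any interpolant $u$, we have $\|(Sf)''\|\le\|u''\|$, and both $Sf-u$ and its derivative have a zero.

The estimator $\hat\beta_{n,\lambda}$ of [2] minimizes $n^{-1}\sum_i\|\hat y_i-b^\top\hat x_i\|^2+\lambda\|b''\|^2$ over functions $b$ of the form (2). It depends on the data only through $\hat z$ and $\hat\Sigma=n^{-1}\sum_i\hat x_i\hat x_i^\top$, so we begin with empirical moments.

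**A fixed number of observations.** For a scalar process $f$, define

$$I_p(f)=\int_0^1E|f(t)|^pdt+\int_0^1\!\!\int_0^1E|f[s,t]|^p\,ds\,dt.$$

For $p>1$ and measurable paths, this is the $p$th moment of the norm of $f$ in the Sobolev space $W^{1-1/p,p}$. The following theorem needs no continuity of the paths.

**Theorem 1.** *Fix $m\ge2$ and $p\ge1$. Every $\mathbb H$-bounded rule satisfies $E\|\hat f\|_1^p\ge cI_p(f)$, and $E\|Sf\|_{C^1}^p\le CI_p(f)$. The constants do not depend on $f$. Consequently, for iid copies $f_i$ and $q\in\{1,2\}$, the processes*

$$\sqrt n\Big(\frac1n\sum_{i=1}^n(Sf_i)^q-c_n\Big)$$

*have a Gaussian limit in $C[0,1]$ for some deterministic $c_n$ if and only if $I_{2q}(f)<\infty$. If $I_1(f)=\infty$, then $\limsup_n\|n^{-1}\sum_iSf_i\|_1=\infty$ almost surely.*

Thus the mean needs exactly half a derivative in $L^2$, and the second moment needs exactly three quarters of a derivative in $L^4$. To describe what happens for rougher curves, we use two conditions with a fixed $\gamma\in(0,1)$.

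(A1). The paths of $v$ are continuous. For every $r\ge1$, $E|v(0)|^r<\infty$ and $E|v(t)-v(s)|^r\le C_r|t-s|^{r\gamma}$.

(A2). There is $c_0>0$ such that, whenever $0<|t-s|\le c_0$, the last covariate $x_d$ and the response satisfy
$$P\big(\min\{|x_d(t)-x_d(s)|,\ |y(t)-y(s)|\}\ge c_0|t-s|^\gamma\big)\ge c_0.$$

For distinct times $\mathbf t=(t_1,\dots,t_{m-1})$, consider the natural spline that vanishes at these times and equals $u$ at $t_1+u$. Let $\varphi_{\mathbf t}$ be its limit as $u\downarrow0$.

**Theorem 2.** *Fix $m\ge2$, and assume (A1) and (A2) with $\gamma<3/4$. Suppose that, for each $t\in(0,1)$, the law of $u^{-\gamma}\{v(t+u)-v(t)\}$ converges to a law $Q_t$ as $u\downarrow0$. Let $\Pi$ be a Poisson process with intensity*

$$\nu(du,d\mathbf t,d\zeta)=m(m-1)g(t_1)\,du\prod_{j=1}^{m-1}g(t_j)dt_j\;Q_{t_1}(d\zeta),\qquad u>0.$$

*Then there are deterministic $c_n$ such that, in the supremum norm,*

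$$n^{2\gamma-1}\Big(\frac1n\sum_{i=1}^n(Sv_i)(Sv_i)^\top-c_n\Big)\Rightarrow\int u^{2\gamma-2}\zeta\zeta^\top\varphi_{\mathbf t}^2\;d\big(\Pi-1_{\{u>1\}}\nu\big).$$

*The limit is a nondegenerate stable process of index $1/(2-2\gamma)$.*

**A growing number of observations.** One may hope that denser sampling restores the CLT. Put $\Sigma=E[xx^\top]$ and $z=E[xy]$, and consider the following conditions.

(A3). $m=m_n$ satisfies $m\ge(\log n)^6$ and $\log m=o(\sqrt n)$.

(A4). The functions $1,t,\beta_1,\dots,\beta_d$ are continuous and linearly independent.

(A5). $\Sigma(t)$ is nonsingular for all $t$, and each $\beta_k$ lies in the span of $1,t,z_1,\dots,z_d$.

Condition (A5) corresponds to (C1) and (C2) of [2] and is used only for upper bounds.

The CLT in [2] allows an $o_p(1)$ centering term, which in its proof lies in a fixed finite-dimensional space. To cover this, we call a possibly random centering $b_n$ **admissible** if $\|b_n-\beta\|_\infty=o_p(1)$ and its components lie in deterministic subspaces of $C[0,1]$ of bounded dimension. Every deterministic continuous $b_n$ converging uniformly to $\beta$ is admissible.

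Write $X_n\succeq r_n$ if $\lim_{c\downarrow0}\limsup_nP(X_n<cr_n)=0$. Let $\hat\mu=n^{-1}\sum_i\hat y_i$. For a subspace $V$ of $C[0,1]$, define the seminorms

$$\omega(u)=\sup_{|t-s|\le1/m}|u(t)-u(s)|,\qquad |u|_V=\inf_{f\in V}\omega(u-f).$$

**Theorem 3.** *Assume (A1)–(A3) and $n\rho_n\to\infty$, and use any $\mathbb H$-bounded rule. For all deterministic subspaces $V_n$ of bounded dimension,*

$$|\hat\mu|_{V_n}\succeq(\rho_n/n)^{1/2},\qquad|\hat z_d|_{V_n}\succeq\rho_n.\tag{3}$$

*The first bound needs (A2) only for $y$. If (A4) also holds, then every estimator of the form (2), with arbitrary data-dependent coefficients, satisfies*

$$\|\hat\beta-b_n\|_\infty\succeq\min(1,\rho_n)$$

*for every admissible centering $b_n$.*

In particular, for $\gamma\le1/2$ no such estimator is uniformly consistent. For $\gamma>1/2$, natural cubic splines attain the bound, apart from the usual term $n^{-1/2}$.

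**Theorem 4.** *Assume (A1) with $\gamma>1/2$ and (A3), and use natural cubic splines. Then $\sqrt n(\hat\mu-E\hat\mu)$ has a Gaussian limit in $C[0,1]$.*

*Assume also (A4), (A5) and $\sqrt n\lambda\|\hat z''\|^2=o_p(1)$, which holds for $\lambda=0$. Then there is a deterministic admissible centering $b_n$ such that*

$$\|\hat\beta_{n,\lambda}-b_n\|_\infty=O_p(n^{-1/2}+\rho_n).$$

*If $\sqrt n\rho_n\to0$, then $\sqrt n(\hat\beta_{n,\lambda}-b_n)$ has a zero-mean Gaussian limit in $C[0,1]^d$.*

**Corollary 1.** *Under (A1)–(A5), the following statements are equivalent.*

*(a) For some $\mathbb H$-bounded rule, some estimator of the form (2) and some admissible centering, $\sqrt n(\hat\beta-b_n)$ converges weakly in $C[0,1]^d$.*

*(b) This holds, with a Gaussian limit, for natural cubic splines and $\hat\beta_{n,0}$.*

*(c) $\sqrt n\,(nm^2)^{1-2\gamma}\to0$.*

*Moreover, some $\mathbb H$-bounded rule gives a root-$n$ functional CLT for $\hat\mu$, with deterministic centering, if and only if $\gamma>1/2$.*

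**Table 1.** Attainability of the functional CLT with $\mathbb H$-bounded interpolation, under (A1)–(A5).

| Roughness | Mean $\hat\mu$ | Estimators (2) |
|---|---|---|
| $0<\gamma\le1/2$ | no | no |
| $1/2<\gamma<3/4$ | yes | exactly when $m/n^{(3-4\gamma)/(8\gamma-4)}\to\infty$ |
| $3/4\le\gamma<1$ | yes | yes |

**The role of the RKHS.** Let $Lf$ be the piecewise linear interpolant, extended by constants. It generally lies outside $\mathbb H$, but $\hat\beta_{n,0}$ is still defined, and the obstruction disappears.

**Proposition 1.** *Assume (A1), (A4), (A5) and $m\to\infty$, and use the rule $L$. For every $\gamma\in(0,1)$, $\sqrt n(\hat\beta_{n,0}-b_n)$ has a Gaussian limit in $C[0,1]^d$ for some deterministic admissible $b_n$.*

## 3. Examples

*Example 1.* Take $d=1$ and $\beta(t)=t^2$. Let $x$ and $\epsilon$ be independent zero-mean Gaussian processes with covariance $\exp(-|t-s|^{2\gamma})$. Then $\Sigma=1$ and $z=\beta$, so (A1), (A4) and (A5) hold. Condition (A2) follows by conditioning on $x$. Within (A3), the CLT requires $m\gg n^{3/4}$ when $\gamma=0.6$, and $m\gg n^2$ when $\gamma=0.55$.

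*Example 2.* In Example 1, take $\gamma=1/2$, which gives Ornstein–Uhlenbeck processes, and use natural cubic splines with $m=n^3$. Appendix A shows that $\max_{i\le n}\|Sv_i-v_i\|\to0$ almost surely, which is (C4) of [2]. Conditions (C1) and (C2) of [2] hold. So does (C3), if its expression $E[K_1(xy)]$ is read as $K_1E[xy]$, where $K_1u=u-u(0)-tu'(0)$. Yet Theorem 3 gives $\|\hat\beta_{n,\lambda}-\beta\|_\infty\succeq1$ for every choice of $\lambda$.

Under this reading, Theorem 4 of [2] fails without a further smoothness condition. If (C3) is instead understood to require true curves in $\mathbb H$, then Corollary 1 shows how far that requirement can be relaxed.

*Example 3.* The simulations in [2] use Gaussian errors with variance $1$ and covariance $1/2$ at distinct times. Then $E|y(t)-y(s)|$ is bounded below, so $I_1(y)=\infty$. By conditioning, Theorem 1 extends to iid numbers of visits between $5$ and $30$, as used there. Hence, with natural cubic splines and any time density bounded above and below, the intercept component of $\hat z$ is almost surely unbounded as $n\to\infty$.

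## 4. Concluding Remarks

For rough curves observed at random times, exact interpolation, boundedness in the RKHS and a functional CLT for (2) are compatible only in the range given in Table 1. Changing the kernel within its norm equivalence class, the penalty or the smoothing parameter cannot enlarge that range.

The lower bound concerns this family of procedures and is not a minimax bound over all estimators. Like the CLT in [2], our positive results allow a centering that converges to $\beta$. We have not determined when it can be replaced by $\beta$ itself. Sobolev spaces of higher order also remain to be studied.

## Appendix A

Constants $c,C$ do not depend on $n$, and they depend on $m$ only in the proofs of Theorems 1 and 2. For one subject, order the times as $\tau_1<\dots<\tau_m$, and put $\tau_0=0$ and $\tau_{m+1}=1$. Let $\ell_j=f[\tau_j,\tau_{j+1}]$ for $1\le j<m$. For $0\le j\le m$, define

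$$h_j=\tau_{j+1}-\tau_j,\qquad D_j=\sum_{l=1}^{m-1}2^{-|j-l|}|\ell_l|.$$

Finally, let $h_*=\max_jh_j$ and $M_f=\max_{1\le j\le m}|f(\tau_j)|$. The first lemma collects elementary spline estimates.

**Lemma A1.** *Let $e_f=Sf-Lf$.*

*(i) On $(\tau_j,\tau_{j+1})$, $|e_f'|\le CD_j$ and $|e_f|\le Ch_jD_j$.*

*(ii) $N(f)^2\le CM_f^2+C\sum_{j=1}^{m-1}\ell_j^2\{(h_{j-1}+h_j)^{-1}+(h_j+h_{j+1})^{-1}\}$.*

*(iii) If $h_*\le1/3$, every interpolant $u\in\mathbb H$ satisfies $\|u\|\le C(M_f+h_*^2\|u''\|)$.*

**Proof.** (i) The slopes $s_j=(Sf)'(\tau_j)$ solve the standard equations [11]

$$\mu_js_{j-1}+2s_j+(1-\mu_j)s_{j+1}=3\mu_j\ell_{j-1}+3(1-\mu_j)\ell_j,\tag{4}$$

where $\mu_1=0$, $\mu_m=1$, and otherwise $\mu_j=h_j/(h_{j-1}+h_j)$. The matrix is twice the identity plus a tridiagonal stochastic matrix. Its Neumann series gives

$$|s_j|\le3\sum_{k\ge0}2^{-k-1}\max_{|l-j|\le k+1}|\ell_l|\le CD_j.$$

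On an interior gap, $e_f$ is the cubic that vanishes at both ends and has end slopes $s_j-\ell_j$ and $s_{j+1}-\ell_j$. On an outer gap, it is linear with slope $s_1$ or $s_m$ and vanishes at the knot. This proves (i).

(ii) The function $(Sf)''$ is piecewise linear, with values $k_j$ at the knots, and it vanishes outside $(\tau_1,\tau_m)$. Its integral against the hat function at $\tau_j$ is $\ell_j-\ell_{j-1}$. Hence

$$\frac16\sum_{j=2}^{m-1}(h_{j-1}+h_j)k_j^2\le\|(Sf)''\|^2=\sum_{j=2}^{m-1}k_j(\ell_j-\ell_{j-1}).$$

By Cauchy–Schwarz, $\|(Sf)''\|^2\le6\sum_j(\ell_j-\ell_{j-1})^2/(h_{j-1}+h_j)$. Also, $|(Sf)'(0)|\le|\ell_1|+\|(Sf)''\|$ and $|Sf(0)|\le M_f+|(Sf)'(0)|$.

(iii) Partition $[0,1]$ into intervals $I$ of length between $3h_*$ and $6h_*$. The first and last closed thirds of $I$ each contain a knot. The line through the two corresponding observations is bounded by $CM_f$ on $I$, and it differs from $u$ by at most $|I|^{3/2}\|u''\|_{L^2(I)}$. Square, integrate and sum. □

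From now on, $\ell_j$ and $D_j$ are computed from the vector $v$. Put

$$M=1+\|v\|_\infty,\qquad\xi_j=(1+mh_j)^3D_j/m,\qquad A=(n\rho_n)^{1/2}=m^{-\gamma}(nm)^{1-\gamma}.$$

Let $N_i^2$ be the sum of $N(f)^2$ over the components of $v_i$. Let $\psi(k)$ equal $k^{2-2\gamma}$, $k\log^2k$ or $k$, according as $\gamma<1/2$, $\gamma=1/2$ or $\gamma>1/2$.

**Lemma A2.** *Assume (A1) and $m\ge4$, and let $p=1/(1-\gamma)$.*

*(i) $P(\xi_j>m^{-\gamma}u)\le Cu^{-p}$ for $u>0$.*

*(ii) $\sum_{i\le n}N_i^2=O_p(m^{3-2\gamma}\psi(nm))$, uniformly in $n\ge1$ and $m$.*

*(iii) $P(h_*>u)\le(m+1)e^{-g_-mu}$.*

**Proof.** Put $w_j=m\int_{\tau_j}^{\tau_{j+1}}g$, which lies between $g_-mh_j$ and $g_+mh_j$. The $w_j/m$ are uniform spacings, so (iii) follows. For $j\ne l$, the density of $(w_j,w_l)$ at $(a,b)$ is at most $(1-(a+b)/m)_+^{m-2}\le e^{-(a+b)/2}$.

(i) Let $X_{jl}=m^{\gamma-1}(1+mh_j)^3|\ell_l|$. Markov's inequality of order $2p$, conditionally on the times, gives

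$$P(X_{jl}>u)\le CE\big[(1+w_j)^{6p}\min(1,u^{-2p}w_l^{-2})\big]\le C\int_0^\infty\min(1,u^{-2p}a^{-2})\,da\le Cu^{-p}.$$

This includes $j=l$, because the exponential density absorbs the polynomial factor. Since $m^\gamma\xi_j=\sum_l2^{-|j-l|}X_{jl}$, a union bound with thresholds $cu(3/2)^{|j-l|}$ proves (i).

(ii) By Lemma A1(ii), the conditional mean of $\sum_iN_i^2$ given the times is at most $Cn+Cm^{3-2\gamma}\sum\chi$. The last sum has at most $2nm$ terms of the form $\chi=w_j^{2\gamma-2}/(w_j+w_{j\pm1})$. For $u\ge1$,

$$P(\chi>u)\le\int_0^{u^{-1/(3-2\gamma)}}\min(2,a^{2\gamma-2}/u)\,da.$$

In the three cases defining $\psi$, this is at most $Cu^{-1/(2-2\gamma)}$, $Cu^{-1}\log(eu)$ and $Cu^{-2/(3-2\gamma)}$. Thus, for $s\ge2$, $E\min(\chi,s)$ is at most $Cs^{1-1/(2-2\gamma)}$, $C\log^2s$ and $C$, respectively. Now

$$P\Big(\sum\chi\ge s\Big)\le s^{-1}\sum E\min(\chi,s).$$

For $s=T\psi(nm)$, the right side tends to zero uniformly as $T\to\infty$. The conditional Markov inequality finishes the proof. □

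**Proof of Theorem 1.** Lemma A1(i) gives $\|Sf\|_{C^1}\le C(M_f+\max_{j\ne l}|f[t_j,t_l]|)$, where $t_1,\dots,t_m$ are the unordered times. This proves the upper bound.

For the lower bound, consider the event that each of $t_3,\dots,t_m$ is at least $1/(4m)$ away from all times of smaller index. Given $t_1,t_2$ and $f$, its probability is at least $(g_-/2)^{m-2}$. On this event, Newton's interpolation formula gives $N(f)\le CQ$, where $Q=M_f+|f[t_1,t_2]|$. The embedding $\mathbb H\subset C^1$ is compact, so for every $\eta>0$,

$$Q\le\|\hat f\|_\infty+\|\hat f'\|_\infty\le\eta\|\hat f\|_{\mathbb H}+C_\eta\|\hat f\|_1\le\eta\kappa CQ+C_\eta\|\hat f\|_1.$$

A small $\eta$ gives $\|\hat f\|_1\ge c(|f(t_1)|+|f[t_1,t_2]|)$, and the lower bound follows.

If $I_{2q}(f)<\infty$, then $(Sf)^q$ has a finite second moment in the Hilbert space $W^{1,2}\subset C[0,1]$, so the CLT holds. Conversely, suppose that a Gaussian limit exists. By the converse to the real CLT, $\operatorname{Var}(Sf(t)^q)$ equals the limiting variance, which is bounded in $t$. Thus $E\|(Sf_1)^q-(Sf_2)^q\|^2<\infty$. Fubini's theorem gives $E\|(Sf)^q\|^2<\infty$, and hence $I_{2q}(f)<\infty$.

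Finally, if $I_1(f)=\infty$, the second Borel–Cantelli lemma gives $\limsup_n\|Sf_n\|_1/n=\infty$ almost surely. The averages are then unbounded. □

**Proof of Theorem 2.** We use the classical Poisson approach to stable limits [12]. Let $U$ be the smallest distance between two times of a subject. Put

$$Y=n^{2\gamma-2}(Sv)(Sv)^\top,\qquad c_n=E[(Sv)(Sv)^\top;\,nU>1].$$

The variable $U$ has a bounded density. By Lemma A1(i) and (A1), the conditional second moment of $\|Y\|_{W^{1,2}}$ given the times is at most $C(nU)^{4\gamma-4}$. Hence, for $K\ge1$,

$$nE\big[\|Y\|_{W^{1,2}}^2;\,nU>K\big]\le CK^{4\gamma-3}.\tag{5}$$

On $\{nU\le K\}$, apart from an event of probability $O(n^{-2})$, exactly one of the $m(m-1)$ ordered pairs satisfies $0<t_l-t_j\le K/n$. By symmetry, take $t_m=t_1+u/n$. The density of $(u,\mathbf t)$, multiplied by $n$, converges in $L^1$ on $\{0<u\le K\}$ to $g(t_1)\prod_{j<m}g(t_j)$.

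Fix $(u,\mathbf t)$. Let $\varphi_n$ be the natural spline that vanishes at $\mathbf t$ and equals $u/n$ at $t_m$. Its coefficients and right sides in (4) converge, and the inverse matrices are uniformly bounded. Thus $\varphi_n\to\varphi_{\mathbf t}$ uniformly, with $\|\varphi_{\mathbf t}\|_{W^{1,2}}\le C$. The equations at the merging knots become $2s_j+s_{j+1}=s_j+2s_{j+1}=3$. Therefore $\varphi_{\mathbf t}'(t_1)=1$, and $\varphi_{\mathbf t}\neq0$.

The remainder $Sv-v[t_1,t_m]\varphi_n$ takes equal values at $t_1$ and $t_m$, so it is $O_p(1)$ by Lemma A1(i). It follows that $Y\Rightarrow u^{2\gamma-2}\zeta\zeta^\top\varphi_{\mathbf t}^2$, with $\zeta\sim Q_{t_1}$.

Consequently, $\sum_iY_i1\{nU_i\le K\}$ converges to the Poisson integral over $\{u\le K\}$. By (5) with $K=1$ and uniform integrability, $nE[Y;1<nU\le K]$ converges to the compensator over $\{1<u\le K\}$. The centered sum over $\{nU_i>K\}$ has second moment at most $CK^{4\gamma-3}$. So does the compensated integral over $\{u>K\}$, since $\int|\zeta|^4dQ_t\le C$ by Fatou's lemma. Letting $K\to\infty$ proves convergence.

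The Lévy measure is homogeneous of index $1/(2-2\gamma)$, and it is nonzero by (A2). □

**Proof of Theorem 3.** Let $Z=\hat y$ and $q=1$, or $Z=\hat x_d\hat y$ and $q=2$. We call the curves entering $Z$ its factors. Fix $K\ge1$ and set

$$\delta=\frac K{nm^2},\qquad\sigma=\delta^{\gamma-1},\qquad a=\frac\sigma m=K^{\gamma-1}A,\qquad\bar h=\frac{4\log(nm)}{g_-m}.$$

Then $a\to\infty$. By (A3), $\log^6(nm)\le Cm$, and so $\bar h^2m^{3/2}\to0$. The constants below do not depend on $K$, although the required size of $n$ may.

*Step 1. A close pair of times.* Let $\mathcal T\subset[0,1/2]$ be any set of measure at least $1/4$. For a large constant $C_1$, consider three events concerning one subject.

- $E_1$: $t_1\in\mathcal T$ and $\delta/2\le t_m-t_1\le\delta$.
- $E_2$: each factor $f$ satisfies $c_0\sigma\le|f[t_1,t_m]|\le C_1\sigma$.
- $E_3$: $M\le C_1$, and the reduced design $t_1,\dots,t_{m-1}$ has the following properties. Its points are more than $2\delta$ apart, and its largest gap is at most $\bar h$. The distance from $t_1$ to its nearest neighbor lies in $[1/(C_1m),C_1/m]$. Each factor has an interpolant $u_0$ on this design with $\|u_0\|_{\mathbb H}\le\sigma\sqrt m$.

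By (A1) and (A2), $P(E_1\cap E_2)\ge2c_1\delta$ for all large $C_1$, with $c_1>0$ independent of $C_1$ and $\mathcal T$.

Next, $m^{-2\gamma}\psi(m)=o(A^2)$. Indeed, the left side equals $A^2n^{2\gamma-2}$ if $\gamma<1/2$, equals $\log^2m=o(n)=o(A^2)$ if $\gamma=1/2$, and is at most $1$ otherwise. Since $\sigma^2m=m^3a^2$, Lemma A2(ii) for one subject shows that the last requirement in $E_3$ holds with probability tending to one.

The separation requirement fails with probability $O(m^2\delta)=o(1)$, and Lemma A2(iii) controls the largest gap. The remaining requirements fail with arbitrarily small probability when $C_1$ is large. We may therefore arrange that $P(E_3^c)\le c_1/g_+$ for large $n$.

As $E_3$ does not involve $t_m$, we have $P(E_1\cap E_3^c)\le g_+\delta P(E_3^c)$. Hence $P(E_1\cap E_2\cap E_3)\ge c_1\delta$. On this intersection, $t_1$ and $t_m$ are the only times within $\delta$ of each other. The versions of the intersection for the $m(m-1)$ ordered pairs are therefore disjoint, and their union has probability at least $c_1K/(2n)$.

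*Step 2. Every bounded rule creates a spike.* Work on $E_1\cap E_2\cap E_3$, and let $f$ be a factor. By the mean value theorem, $|u_0'|\le2C_1^2m$ at some point within $C_1/m$ of $t_1$. Since $\|u_0''\|\le\sigma\sqrt m$ and $m=o(\sigma)$, we get $|u_0[t_1,t_m]|\le C\sigma$.

Choose a smooth $\phi$ supported in $[-1,1]$ with $\phi(s)=s$ on $[0,1/2]$, and put $r=1/(C_1m)$. For large $n$, the function

$$u_0(t)+\big(f[t_1,t_m]-u_0[t_1,t_m]\big)\,r\,\phi\big((t-t_1)/r\big)$$

interpolates all $m$ observations, and its $\mathbb H$-norm is at most $C_2\sigma\sqrt m$. Thus $\|\hat f''\|\le\kappa C_2\sigma\sqrt m$.

Choose $c_2\in(0,1)$ with $\kappa C_2\sqrt{c_2}\le c_0/2$. The derivative $\hat f'$ equals $f[t_1,t_m]$ somewhere in $[t_1,t_m]$. By Cauchy–Schwarz, it has constant sign and modulus at least $c_0\sigma/2$ on $[t_1,t_1+c_2/m]$. Hence $\hat f$ changes by at least $c_0c_2a/2$ over this interval, whereas $|\hat f(t_1)|\le C_1$. Also, Lemma A1(iii) gives $\|\hat f\|\le C+C\bar h^2m^{3/2}a=o(a)$. Writing $\Delta u(t)=u(t+c_2/m)-u(t)$, we conclude that

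$$|\Delta Z(t_1)|\ge c_3a^q,\qquad\|Z\|_1=o(a^q).\tag{6}$$

These estimates are uniform in $\mathcal T$.

Now let $V$ be any deterministic space of dimension at most $J=1+\sup_n\dim V_n$. Choose an Auerbach basis of $\Delta V\subset L^1[0,1/2]$, that is, a basis of unit vectors whose coordinate functionals have norm one. Let $F$ be the sum of the moduli of its elements. Then $\int F\le J$, and

$$|\Delta u(t)|\le F(t)\|\Delta u\|_{L^1[0,1/2]},\qquad u\in V.$$

Take $\mathcal T=\{F\le4J\}$, which has measure at least $1/4$. For $u\in V$ and $\eta=\omega(Z-u)$, we obtain

$$|\Delta Z(t_1)|\le\eta+4J(\eta+2\|Z\|_1).$$

Together with (6) and Step 1, this gives, for large $n$ and uniformly in $V$,

$$P(|Z|_V\ge c_4a^q)\ge c_4K/n.\tag{7}$$

*Step 3. Averaging does not cancel the spikes.* We use Kleitman's theorem [13] in its normed space form ([14], Chapter 4). If $k$ vectors have norm at least $\eta$, then their sum with independent uniform signs lies in a given open ball of radius $\eta$ with probability at most $2^{-k}\binom{k}{\lfloor k/2\rfloor}\le k^{-1/2}$. It applies to seminorms by passing to the quotient.

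Let $Z_i^*$ be independent copies of the $Z_i$. Applying (7) conditionally, with $V=V_n+\operatorname{span}(Z_i^*)$, gives

$$P(|Z_i-Z_i^*|_{V_n}\ge c_4a^q)\ge c_4K/n.$$

By Chebyshev's inequality, at least $c_4K/2$ indices have this property, except with probability at most $C/K$. The differences are independent and symmetric, so we may multiply them by independent signs. Conditioning on the differences and on the signs of the other indices, we get

$$P\Big(\Big|\sum_iZ_i\Big|_{V_n}<\frac{c_4a^q}2\Big)^2\le P\Big(\Big|\sum_i(Z_i-Z_i^*)\Big|_{V_n}<c_4a^q\Big)\le CK^{-1/2}.$$

Since $K$ is arbitrary, $|n^{-1}\sum_iZ_i|_{V_n}\succeq A^q/n$. This is (3).

*Step 4. The coefficients do not cancel the spikes.* With probability tending to one, every subject has $h_*\le\bar h$. Lemmas A1(iii) and A2(ii) then give

$$\|\hat z\|_1\le\frac Cn\sum_i(M_i^2+\bar h^4N_i^2)=O_p\Big(1+\frac{\log^4(nm)}m\cdot\frac{\psi(nm)}{nm^{2\gamma}}\Big)=O_p(1+\rho_n).$$

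Here we used that the last fraction equals $\rho_n$, $\log^2(nm)$ or $m^{1-2\gamma}$ in the three cases.

By (A4), there is a bounded vector function $\pi$, orthogonal to $1$ and $t$, with $\int\beta\pi^\top=I_d$. Put $\Lambda(u)=\int u\pi^\top$, so that $\Lambda(\hat\beta)=\hat B\Lambda(\hat z)$. For a small $c_5>0$, the event $\mathcal G=\{\|\hat\beta-\beta\|_\infty\le c_5\}$ implies $|\Lambda(\hat\beta)^{-1}|\le2$. On $\mathcal G$, therefore, $\hat B$ is invertible and

$$|\hat B^{-1}|=|\Lambda(\hat z)\Lambda(\hat\beta)^{-1}|\le C\|\hat z\|_1.$$

Let $V_n$ contain $1$, $t$ and the space in which the components of $b_n$ lie. Solving (2) for $\hat z$ gives

$$\omega(\hat\beta-b_n)\ge c\,|\hat z_d|_{V_n}/\|\hat z\|_1\quad\text{on }\mathcal G.\tag{8}$$

The right side is $\succeq\min(1,\rho_n)$. Outside $\mathcal G$, we have $\|\hat\beta-b_n\|_\infty\ge c_5-o_p(1)$. The theorem follows. □

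**Proof of Theorem 4.** Let $f$ and $k$ each be a component of $v$ or the constant $1$. Decompose

$$Sf\,Sk-fk=R_0+R_1+R_2,$$

where $R_0=Lf\,Lk-fk$, $R_1=e_fLk+e_kLf$ and $R_2=e_fe_k$. Write $\mathbb D_nR$ for the average of $R-ER$ over the subjects. In any Hilbert norm, $E\|\mathbb D_nR\|^2\le E\|R\|^2/n$.

*The term $R_0$.* Fix $1/2<\theta<\eta<\gamma$. By Kolmogorov's continuity theorem, the $\eta$-Hölder norm $X$ of $(1,v)$ has all moments. The map $L$ increases Hölder norms by a factor of at most $3$. Hence $\|R_0\|_\infty\le CX^2h_*^\eta$ and

$$|R_0(t)-R_0(s)|\le CX^2\min(h_*,|t-s|)^\eta.$$

In the Hilbert space $W^{\theta,2}\subset C[0,1]$, this gives $E\|R_0\|_{W^{\theta,2}}^2\le CEh_*^{2(\eta-\theta)}\to0$. Thus $\|\mathbb D_nR_0\|_\infty=o_p(n^{-1/2})$. Also, $fk$ satisfies the CLT in $W^{\theta,2}$.

*The term $R_1$.* Use the Hilbert norm $\|u\|_{(m)}^2=m\|u\|^2+\|u'\|^2/m$, which satisfies $\|u\|_\infty^2\le2\|u\|_{(m)}^2$. On the $j$th gap, Lemma A1(i) and $h_j|(Lv)'|\le2M$ give

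$$|R_1|+h_j|R_1'|\le CMh_jD_j,\qquad|R_2|+h_j|R_2'|\le Ch_j^2D_j^2.$$

With $\xi_*=\max_j\xi_j$, it follows that

$$\|R_1\|_{(m)}^2\le CM^2\sum_j\xi_j^2,\qquad\|R_2\|_{(m)}^2\le C\sum_j\xi_j^4,\qquad\|R_2\|_\infty\le C\xi_*^2.$$

Since $p=1/(1-\gamma)>2$, Lemma A2(i) and Hölder's inequality give $E[M^2\sum_j\xi_j^2]\le Cm^{1-2\gamma}\to0$. Hence $\|\mathbb D_nR_1\|_\infty=o_p(n^{-1/2})$. For $k=1$ we have $R_2=0$, so the assertion about $\hat\mu$ follows.

*The term $R_2$.* Lemma A2(i) gives $nP(\xi_*>TA)\le CT^{-p}$ for $T\ge1$. Therefore, except with probability $CT^{-p}$, no subject has $\xi_*>TA$. Integrating this tail also gives

$$E[\|R_2\|_\infty;\xi_*>TA]\le CA^2/n=C\rho_n.$$

For the truncated part,

$$\frac1nE\big[\|R_2\|_{(m)}^2;\xi_*\le TA\big]\le\frac{Cm^{1-4\gamma}}n\Big(1+\int_1^{T(nm)^{1/p}}u^{3-p}du\Big).$$

If $p<4$, this is at most $C_T\rho_n^2$. If $p\ge4$, it is at most $C_T\log(nm)/(nm^2)=o(1/n)$. Thus $\|\mathbb D_nR_2\|_\infty=O_p(\rho_n)+o_p(n^{-1/2})$.

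The same estimates give $E\|R_0+R_1+R_2\|_\infty\to0$. Hence $(E\hat\Sigma,E\hat z)\to(\Sigma,z)$ uniformly, and

$$(\hat\Sigma-E\hat\Sigma,\ \hat z-E\hat z)=\mathbb D_n(xx^\top,xy)+o_p(n^{-1/2})+O_p(\rho_n).\tag{9}$$

*The estimator.* For a continuous vector function $u$ and matrix function $\Gamma$, put $F_u(t)=I_d\otimes(1,t,u(t)^\top)$ and

$$\Psi(\Gamma,u)=F_u\Big(\int F_u^\top\Gamma F_u\Big)^{-1}\int F_u^\top u.$$

By (A4) and (A5), the functions $1,t,z_1,\dots,z_d$ are linearly independent, so the matrix is invertible at $(\Sigma,z)$. Since $z=\Sigma\beta$, we have $\Psi(\Sigma,z)=\beta$. The map $\Psi$ is continuously differentiable near this point in the supremum norm.

The normal equations give $\hat\beta_{n,0}=\Psi(\hat\Sigma,\hat z)$ with probability tending to one. The penalty adds $O(\lambda\|\hat z''\|^2)=o_p(n^{-1/2})$ to the matrix being inverted. Take $b_n=\Psi(E\hat\Sigma,E\hat z)$. Both remaining assertions now follow from (9) and a first-order expansion of $\Psi$. □

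**Proof of Corollary 1.** Theorem 4 shows that (c) implies (b), and (b) clearly implies (a).

Under (a), $P(\mathcal G)\to1$. Tightness and $m\to\infty$ also give $\sqrt n\,\omega(\hat\beta-b_n)=o_p(1)$. If $\sqrt n\rho_n\ge c>0$ along a subsequence, then $n\rho_n\to\infty$ along it, and (8) gives a contradiction. Hence (c) holds.

For $\gamma\le1/2$ we have $\rho_n\ge1$, so the first bound in (3) excludes tightness for the mean in the same way. For $\gamma>1/2$, use Theorem 4. □

**Proof of Proposition 1.** With the rule $L$, only the remainder $R_0$ is present. Its Hölder bounds above hold for any $0<\eta<\gamma$. For $r\ge2$, Rosenthal's inequality gives

$$E\big|\sqrt n\,\{\mathbb D_nR_0(t)-\mathbb D_nR_0(s)\}\big|^r\le C_r|t-s|^{r\eta},$$

and the same bound holds for $fk$. Taking $r\eta>1$, Kolmogorov's criterion gives tightness of both processes. Since $E\|R_0\|_\infty^2\to0$, the first converges to zero, and the second has a Gaussian limit. Thus (9) holds without the term $O_p(\rho_n)$, and the expansion of $\Psi$ applies. □

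**Verification of Example 2.** Here $P(\xi_j^2>u)\le C/(mu)$. Lemma A1(i) gives $\|Sv-Lv\|^2\le Cm^{-1}\sum_j\xi_j^2$. For fixed $\eta>0$,

$$P\Big(\sum_j\xi_j^2\ge m\eta\Big)\le\frac1{m\eta}\sum_jE\min(\xi_j^2,m\eta)\le C_\eta\frac{\log m}m.$$

Using the $1/3$-Hölder norm of $v$, we also have $E\|Lv-v\|_\infty^6\le CEh_*^2\le C/m$. With $m=n^3$, a union bound gives $P(\max_{i\le n}\|Sv_i-v_i\|>\eta)\le C_\eta n^{-2}\log n$. The Borel–Cantelli lemma completes the verification. □
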